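\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\eps}{\epsilon_T}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Near-optimal phase estimation for generic multichannel reparameterized periodic functions\\ in regular Gaussian noise of any fixed amplitude}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unknown periodic function $f$ with values in $\R^d$, $d\geq2$, is traversed with an unknown phase and recorded continuously on $[0,T]$ in additive noise. Topological methods count its periods when the noise is smaller than the features of $f$. We show that the number of periods can be estimated with error $T^{1/2+o(1)}$ at every fixed noise amplitude. We assume that $f$ lies in an explicit open and dense set of $C^1$ loops, which contains all simple plane loops. The phase has bounded speed and an average velocity bounded away from zero, and it may stop and reverse. The noise is a differentiable stationary Gaussian process with integrable correlations, whose law is known or can be sampled. The estimator has no tuning parameter. It uses the area swept by the signal as a clock, and it finds the area of one period from a pole of a Laplace transform. We also give two lower bounds, valid for known smooth $f$. The exponent $1/2$ is optimal when the spectral density of the noise decays at most polynomially. With a single channel, a Morse function $f$ and a positive spectral density, the worst-case error is at least $T^{1-o(1)}$.
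\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is about counting the repetitions of an unknown pattern that is buried in noise. The observation is
\begin{equation}\label{eq:model}
S:[0,T]\to\R^d,\qquad S(t)=(f\circ\gamma)(t)+W_t,
\end{equation}
where $f:\R\to\R^d$ is one-periodic and of class $C^1$, $\gamma:[0,T]\to\R$ is a deterministic phase and $W$ is noise. Neither $f$ nor $\gamma$ is known. We write $X=f\circ\gamma$ and $N=\gamma(T)-\gamma(0)$, which need not be an integer. Bonis, Chazal, Michel and Reise \cite{BCMR} studied this model for $d=1$, increasing $\gamma$ and integer $N$. We consider quantitative forms of their two problems.

\begin{problem}[Counting]\label{prob:count}
Recover the net number of periods $N$ with as small an error as possible.
\end{problem}

\begin{problem}[Odometry]\label{prob:odo}
Find times $\hat t_0<\hat t_1<\dots$ such that $\gamma(\hat t_k)-\gamma(\hat t_j)$ is close to $k-j$ for all $j<k$.
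\end{problem}

We fix the law of the noise and let $T$ grow. The noise may be so strong that no individual period is visible. For some constant $K\geq1$, unknown to the observer, we assume the following.
\begin{itemize}
\item[(G)] The phase $\gamma$ is $K$-Lipschitz and $N\geq T/K$.
\item[(W)] The process $W$ is centered, stationary and Gaussian, with $C^1$ paths. The matrix covariance function $R$ of $(W,\dot W)$ satisfies $\|R(0)\|+\int_\R\|R(t)\|\diff t\leq K$.
\end{itemize}
The covariance $\sigma^2\exp(-t^2/2l^2)$ of \cite{BCMR} satisfies (W) for some $K$, whatever $\sigma$ and $l$. The observer also has three \emph{reference recordings} $W^1,W^2,W^3$ on $[0,T]$, such that $W,W^1,W^2,W^3$ are independent and identically distributed. If the covariance is known, these can be simulated. Otherwise they are the only information about the noise that we use.

\subsection{Related literature}

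The estimator of \cite{BCMR} is the greatest common divisor of the multiplicities in a persistence diagram. For non-degenerate $f$ and a suitable scale parameter, it is exact when $\|W\|_\infty$ is less than a sixth of the separation of that diagram. The guarantee for Gaussian noise bounds the probability of this event, so it becomes void for strong noise or long recordings. The authors point to three limitations: $N$ is an integer, one outlier can change the greatest common divisor, and the signal is scalar. They suggest that a method designed for several channels could be more robust.

Later work treats incomplete periods through normalized topological signatures \cite{RMC}, finds recurrence times of multivariate series with stability guarantees in the uniform norm \cite{SRMHH}, and classifies cycling motions by homology \cite{BHJM}. Time-frequency methods allow an unknown waveform when the instantaneous frequency varies slowly \cite{Wu}. When $\gamma$ is linear, the periods can be averaged coherently and there is a precise semiparametric theory \cite{GL,Serra}. Assumption (G) provides no such coherence. We know of no published estimator that is proved consistent for Problem~\ref{prob:count} with unknown $f$, irregular speed and noise of arbitrary amplitude.

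One could try to recover the curve $f(\R)$ first. However, the minimax rate for estimating a manifold from points with Gaussian errors is logarithmic \cite{GPVW}, and our method avoids this step.

Several of our tools are known. The signed area was used as a reparameterization-invariant feature of cyclic series by Baryshnikov and Schlafly \cite{BS}; see also \cite{GiL}. Removing a Gaussian bias by adding imaginary noise is due to Stefanski \cite{Stef}. Adding and subtracting noise to obtain two independent samples is a standard device \cite{LDWR}. We also use Pliss's lemma \cite{Pliss}, extrapolation of entire functions in the spirit of \cite{BDM}, and lower bounds by moment matching \cite{LNS,CL}. The versions that we need are proved below.

\subsection{Practical motivation}

In the application of \cite{BCMR}, $S$ is the magnetic field near a wheel of a vehicle and $\gamma$ counts the revolutions of the wheel. The field is a vector, so several channels are available. The vehicle stops and sometimes backs up, and the periodic part of the field is weak unless the sensor is close to the wheel. The model above is an idealization of this situation, in which recordings made at rest play the role of the references. We ask how much a long recording can reveal, and whether the additional channels matter.

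\subsection{Contributions}

Let $d\geq2$ and $\eps=\log\log\log T/\log\log T$. We construct an estimator $\hat\gamma$ that depends only on $S$ and the reference recordings. Assume (G), (W) and a generic condition (F) on $f$, stated in Section~\ref{sec:area}. Theorems~\ref{thm:count} and~\ref{thm:odo} show that, with probability tending to one,
\[
\bigl|\hat\gamma(t)-\hat\gamma(s)-(\gamma(t)-\gamma(s))\bigr|\leq T^{5\eps}\sqrt{1+t-s}\qquad\text{for all }0\leq s\leq t\leq T.
\]
In particular, $N$ is estimated with error $T^{1/2+o(1)}$. This is our main result.

The area swept by the signal gives the product $NA$ up to an error of order $\sqrt T$, where $A$ is the area of one period. The difficulty is to estimate the unit $A$. Our key observation is that the autocorrelation of the signal is periodic if the lag is measured in swept area instead of time. Its Laplace transform therefore has a pole at $2\pi i/A$. We estimate the transform at nearly the parametric rate on a small circle close to the origin. Since it is a quotient of entire functions of exponential type, extrapolating from this circle to the pole costs only a factor $T^{o(1)}$.

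Theorem~\ref{thm:lower} gives two lower bounds, which hold for known smooth $f$ and increasing $\gamma$. If the spectral density of the noise decays at most polynomially, an error of order $\sqrt T$ is unavoidable. If $d=1$, $f$ is a Morse function and the spectral density is positive, an error $T^{1-o(1)}$ is unavoidable. A second channel thus changes the exponent of the problem from $1$ to $1/2$.

\section{Area descriptors of vector-valued functions}\label{sec:area}

Until Section~\ref{sec:lower}, we take $d\geq2$. For $u,v\in\C^d$, let $u\cdot v=\sum_ju_jv_j$, without conjugation, and $u\wedge v=\frac12(u_1v_2-u_2v_1)$. Let
\[
\kappa(z)=\sum_{m\geq0}\frac{z^m}{(m!)^2}.
\]
We use two properties of $\kappa$. Its coefficients are positive, and $|\kappa(u\cdot v)|\leq e^{2\sqrt{|u||v|}}\leq e^{|u|+|v|}$. For a Lipschitz path $Y$ in $\C^d$ and $\lambda\in\C$, define
\[
a_Y(s,t)=\int_s^tY_u\wedge\dot Y_u\diff u,\qquad
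H_Y(\lambda;s,t)=e^{-\lambda a_Y(s,t)}\,\kappa(Y_s\cdot Y_t)\,\dot Y_s\cdot\dot Y_t .
\]
By the chain rule, whether or not $\gamma$ is monotone,
\begin{equation}\label{eq:invariance}
a_X(s,t)=a_f(\gamma(s),\gamma(t)),\qquad
H_X(\lambda;s,t)=H_f(\lambda;\gamma(s),\gamma(t))\,\dot\gamma(s)\dot\gamma(t)\quad\text{a.e.}
\end{equation}
Let $A=a_f(0,1)$ be the signed area of one period. Then $a_f(x,y+1)=a_f(x,y)+A$, so
\begin{equation}\label{eq:shift}
H_f(\lambda;x,y+1)=e^{-\lambda A}H_f(\lambda;x,y).
\end{equation}

\begin{definition}
The function $f$ is \emph{non-degenerate} if $A\neq0$ and the number
\[
\delta=\int_0^1\!\!\int_0^1H_f(2\pi i/A;x,y)\diff x\diff y
\]
is not zero.
\end{definition}

\begin{proposition}\label{prop:generic}
Suppose that $A\neq0$. Then $\delta\geq0$. If there is $x_0$ with $f'(x_0)\neq0$ and $f^{-1}(f(x_0))=x_0+\Z$, then $\delta>0$.
\end{proposition}

\begin{proof}
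Put $w(x)=\exp(-2\pi i\,a_f(0,x)/A)$, a one-periodic function. Expanding $\kappa$ gives
\begin{equation}\label{eq:squares}
\delta=\sum_{m\geq0}\frac1{(m!)^2}\Bigl|\int_0^1w(x)\,f(x)^{\otimes m}\otimes f'(x)\diff x\Bigr|^2 .
\end{equation}
If $\delta=0$, then $\int_0^1p(f)\,wf'=0$ for every polynomial $p$, hence for every continuous $p$. Take $p\geq0$ supported in a small ball around $f(x_0)$, with $\int_0^1p(f)=1$. As the ball shrinks, the support of $p\circ f$ shrinks to $x_0+\Z$. The integral then tends to $w(x_0)f'(x_0)\neq0$, a contradiction.
\end{proof}

By Green's formula, every simple closed $C^1$ curve in the plane is therefore non-degenerate. Non-degeneracy is an open condition in the $C^1$ topology. It is also dense, because $\{A\neq0\}$ is open and dense and immersions with finitely many double points are dense. Some condition is needed: if $f$ has period $1/q$ for an integer $q\geq2$, the same signal can be described with $N$ or with $qN$ periods. In that case, if $A\neq0$, every integral in \eqref{eq:squares} vanishes.

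Our assumption on $f$ is the following. Every non-degenerate $f$ satisfies it for some $K$.
\begin{itemize}
\item[(F)] $\|f\|_\infty\leq K$, $\|f'\|_\infty\leq K$, $|A|\geq1/K$ and $\delta\geq1/K$.
\end{itemize}
Until Section~\ref{sec:lower}, the letters $c,C$ denote positive constants that depend only on $K$ and $d$ and may change from line to line. ``For large $T$'' means for $T\geq T_0(K,d)$. Under (F) and (G), we have $|A|\leq K^2$ and
\begin{equation}\label{eq:clock}
|a_X(s,t)|\leq C|t-s|,\qquad |a_X(s,t)-A(\gamma(t)-\gamma(s))|\leq C .
\end{equation}

\section{Estimation of the area of a period without noise}\label{sec:noiseless}

Let $U\subset[0,T]$ be a union of $q$ intervals $[s_j,s_j']$ with disjoint interiors. It will be chosen so that the signal makes steady progress after each time in $U$. Define the entire function
\begin{equation}\label{eq:G}
G_Y(\lambda)=\frac1T\int_U\int_s^TH_Y(\lambda;s,t)\diff t\diff s,
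\end{equation}
and write $m_B(\lambda)=1-e^{-\lambda B}$. The next proposition describes $G_X$ as an approximate quotient with denominator $m_A$. It plays the part that the homogeneity of persistence diagrams plays in \cite{BCMR}.

\begin{proposition}\label{prop:quotient}
Under (F) and (G), there is an entire function $F_U$ such that
\begin{align}
|F_U(\lambda)|&\leq Ce^{C|\lambda|}&&(\lambda\in\C),\label{eq:type}\\
\Bigl|F_U(2\pi i/A)-\frac\delta T\sum_j(\gamma(s_j')-\gamma(s_j))\Bigr|&\leq\frac{Cq}T,\label{eq:residue}\\
|m_A(\lambda)G_X(\lambda)-F_U(\lambda)|&\leq\frac CT\int_U|e^{-\lambda a_X(s,T)}|\diff s&&(|\lambda|\leq1).\label{eq:remainder}
\end{align}
\end{proposition}

\begin{proof}
Set
\[
h(\lambda,x)=\int_x^{x+1}H_f(\lambda;x,u)\diff u,\qquad
F_U(\lambda)=\frac1T\int_Uh(\lambda,\gamma(s))\,\dot\gamma(s)\diff s .
\]
Since $|a_f(x,u)|\leq C$ for $u\in[x,x+1]$, we get \eqref{eq:type}. The function $H_f(2\pi i/A;x,u)$ is one-periodic in each variable. Hence $h(2\pi i/A,\cdot)$ is bounded by $C$, is one-periodic and has mean $\delta$. The substitution $x=\gamma(s)$ on each interval of $U$ gives \eqref{eq:residue}.

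By \eqref{eq:shift}, for all real $x$ and $y$,
\[
m_A(\lambda)\int_x^yH_f(\lambda;x,u)\diff u
=\Bigl(\int_x^y-\int_{x+1}^{y+1}\Bigr)H_f(\lambda;x,u)\diff u
=h(\lambda,x)-\int_y^{y+1}H_f(\lambda;x,u)\diff u .
\]
Take $x=\gamma(s)$ and $y=\gamma(T)$. For $|\lambda|\leq1$, the last integral has modulus at most $C|e^{-\lambda a_X(s,T)}|$. Multiplying by $\dot\gamma(s)/T$, integrating over $U$ and using \eqref{eq:invariance} gives \eqref{eq:remainder}.
\end{proof}

We estimate $A$ by the smallest $B$ for which $m_BG_X$ is close to an entire function of moderate growth. Set
\[
\Lambda=\log\log T,\qquad\eps=\frac{\log\Lambda}\Lambda,\qquad r=\Lambda^{-2},\qquad\tau=T^{-1/2+\eps}.
\]
Note that $T^{1/\Lambda}$ grows faster than any power of $\log T$, and that $1/\Lambda=o(\eps)$. For an entire function $F$, let $c_k(F)$ be its $k$-th Taylor coefficient at the point $2r$, and let
\[
\|F\|^2=\int_0^1|F(2r+re^{2\pi i\theta})|^2\diff\theta=\sum_{k\geq0}r^{2k}|c_k(F)|^2 .
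\]
Let $\mathcal E$ be the set of entire functions with $|c_k(F)|\leq\Lambda^{k+1}/k!$ for all $k$. The distance from $m_BG$ to $\mathcal E$ is attained by clipping the coefficients, and it equals
\[
D_G(B)=\Bigl(\sum_{k\geq0}r^{2k}\bigl(|c_k(m_BG)|-\Lambda^{k+1}/k!\bigr)_+^2\Bigr)^{1/2}.
\]
It is continuous in $B$. Define
\begin{equation}\label{eq:Ahat}
\hat A(G)=\min\{B\in[1/\Lambda,\Lambda]\mid D_G(B)\leq\tau\},
\end{equation}
with $\hat A(G)=1$ if the set is empty.

\begin{proposition}\label{prop:pole}
Let $A\in[1/K,K^2]$ and $c_0>0$. Let $G$ be entire, and suppose that some $F\in\mathcal E$ satisfies $\|m_AG-F\|\leq\tau$ and $|F(2\pi i/A)|\geq c_0$. Then, for $T\geq T_0(K,c_0)$,
\[
0\leq1-\hat A(G)/A\leq3c_0^{-1}\,T^{-1/2+4\eps}.
\]
\end{proposition}

\begin{proof}
Let $B=\hat A(G)$. The value $A$ belongs to the set in \eqref{eq:Ahat}, so $1/\Lambda\leq B\leq A\leq\Lambda$. Choose $\tilde F\in\mathcal E$ with $\|m_BG-\tilde F\|\leq\tau$, and put
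\[
\Psi=m_BF-m_A\tilde F=m_B(F-m_AG)-m_A(\tilde F-m_BG).
\]
We have $|m_A|,|m_B|\leq2$ in the right half-plane, so the second expression gives $\|\Psi\|\leq4\tau$. We also have $|c_k(m_A)|,|c_k(m_B)|\leq\Lambda^k/k!$, which we use in the first expression. Together,
\[
|c_k(\Psi)|\leq\min\bigl\{4\tau\Lambda^{2k},\ (2\Lambda)^{k+1}/k!\bigr\}.
\]
Let $\lambda_*=2\pi i/A$, so that $|\lambda_*-2r|\leq\Lambda$. Split the Taylor series of $\Psi$ at $k_0=\lceil\log T/\Lambda\rceil$:
\[
|\Psi(\lambda_*)|\leq4\tau\sum_{k<k_0}\Lambda^{3k}+2\Lambda\sum_{k\geq k_0}\frac{(2\Lambda^2)^k}{k!}
\leq8\tau T^{3\eps}+4\Lambda\Bigl(\frac{2e\Lambda^2}{k_0}\Bigr)^{k_0}.
\]
Here we used $\Lambda^{k_0-1}\leq T^{\eps}$. Since $\log(k_0/(2e\Lambda^2))=(1-o(1))\Lambda$, the last term is $T^{-1+o(1)}$. Thus $|\Psi(\lambda_*)|\leq9T^{-1/2+4\eps}$.

On the other hand, $m_A(\lambda_*)=0$, so
\[
|\Psi(\lambda_*)|=2\sin(\pi B/A)\,|F(\lambda_*)|\geq4c_0\min\{B/A,\ 1-B/A\}.
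\]
Because $B/A\geq1/(K^2\Lambda)$, the minimum must be $1-B/A$ when $T$ is large.
\end{proof}

\section{Estimation of $N$ under noise of arbitrary amplitude}\label{sec:noise}

Form the two complex signals
\[
Z^\pm=S\pm W^1+i(W^2\pm W^3)=X+\Xi^\pm .
\]
The four Gaussian processes $W\pm W^1$ and $W^2\pm W^3$ are uncorrelated, hence independent, and they have the same law. Therefore $Z^+$ and $Z^-$ are independent, and
\begin{equation}\label{eq:circular}
e^{i\theta}\Xi^\pm\text{ has the law of }\Xi^\pm\text{ for every }\theta\in\R .
\end{equation}
Let $n=\lceil T/(\Lambda\log T)\rceil$ and $\ell=T/n$. The estimator is computed in three steps.
\begin{enumerate}
\item For $0\leq j<n$, compute $\Delta_j=\re a_{Z^-}(j\ell,(j+1)\ell)$, and let $\bar\Delta$ be their mean. If $\bar\Delta<0$, exchange the first two channels in all the recordings. This reverses the sign of every area.
\item Let $\mathcal J$ be the set of $j<n$ such that $\Delta_j+\dots+\Delta_{m-1}\geq(m-j)\bar\Delta/2$ for all $j<m\leq n$. Let $U=\bigcup_{j\in\mathcal J}[j\ell,(j+1)\ell]$.
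\item With this $U$ in \eqref{eq:G}, set
\[
\hat A=\hat A(G_{Z^+}),\qquad\hat\gamma(t)=\frac{\re a_{Z^+}(0,t)}{\hat A},\qquad\hat N=\hat\gamma(T).
\]
\end{enumerate}
None of these steps uses $K$.

\begin{theorem}\label{thm:count}
Let $d\geq2$ and $K\geq1$. There is $T_0(K,d)$ such that, for $T\geq T_0$ and all $f,\gamma,W$ satisfying (F), (G) and (W), with probability at least $1-T^{-\eps}$,
\[
\bigl|\hat A-|A|\bigr|\leq CT^{-1/2+4\eps}\qquad\text{and}\qquad|\hat N-N|\leq T^{1/2+5\eps}.
\]
\end{theorem}

The proof rests on three lemmas, all under the assumptions of the theorem. Let $Z=X+\Xi$ be either of $Z^\pm$. On an interval $I$, the pair $\eta=(\Xi,\dot\Xi)$ is a Gaussian vector in $L^2(I;\C^{2d})$, viewed as a real Hilbert space. By (W) and Young's inequality, its covariance operator $\Sigma$ satisfies
\begin{equation}\label{eq:Sigma}
\|\Sigma\|_{\mathrm{op}}\leq C,\qquad\tr\Sigma\leq C|I| .
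\end{equation}

\begin{lemma}\label{lem:area}
For $0\leq s\leq t\leq T$ and complex $|\theta|\leq c$,
\begin{equation}\label{eq:mgf}
\E\bigl|e^{\theta(a_Z(s,t)-a_X(s,t))}\bigr|\leq e^{C|\theta|^2(t-s)}.
\end{equation}
For large $T$, with probability at least $1-1/T$,
\begin{equation}\label{eq:uniform}
|\re a_Z(s,t)-a_X(s,t)|\leq C\bigl(\sqrt{(t-s)\log T}+\log T\bigr)\qquad\text{for all }0\leq s\leq t\leq T.
\end{equation}
\end{lemma}

\begin{proof}
Take $I=[s,t]$. Since $X$ and $\dot X$ are bounded,
\[
\re\bigl(\theta(a_Z(s,t)-a_X(s,t))\bigr)=\langle b,\eta\rangle+\langle\eta,M\eta\rangle,
\]
where $\|b\|_{L^2}^2\leq C|\theta|^2|I|$ and $M$ is self-adjoint with $\|M\|_{\mathrm{op}}\leq C|\theta|$. The quadratic term changes sign when $\Xi$ is replaced by $i\Xi$, so it has mean zero by \eqref{eq:circular}. Diagonalizing the trace-class operator $\Sigma^{1/2}M\Sigma^{1/2}$, we write the right-hand side as
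\[
\sum_j\bigl(\beta_j\xi_j+\mu_j(\xi_j^2-1)\bigr)
\]
with independent standard Gaussian variables $\xi_j$. By \eqref{eq:Sigma}, $\sup_j|\mu_j|\leq C|\theta|$ and $\sum_j(\beta_j^2+\mu_j^2)\leq C|\theta|^2|I|$. For $|\mu|\leq1/4$,
\[
\log\E e^{\beta\xi+\mu(\xi^2-1)}=\frac{\beta^2}{2(1-2\mu)}-\mu-\frac12\log(1-2\mu)\leq\beta^2+2\mu^2 .
\]
Summing over $j$ proves \eqref{eq:mgf}.

By Chernoff's bound, the left-hand side of \eqref{eq:uniform} exceeds $C(\sqrt{(t-s)x}+x)$ with probability at most $2e^{-x}$. Take $x=4\log T$ and a union bound over integers $s,t$. To pass to real endpoints, let $I=[j,j+1]\cap[0,T]$. Then $\int_I|Z\wedge\dot Z|\leq C(1+\|\eta\|_{L^2(I)}^2)$, and \eqref{eq:Sigma} gives $\E\exp(c\|\eta\|_{L^2(I)}^2)\leq C$. So all these integrals are at most $C\log T$, outside an event of probability $T^{-2}$.
\end{proof}

The second lemma shows that $U$ avoids long stops and reversals while keeping a fixed fraction of the recording.

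\begin{lemma}\label{lem:selection}
Suppose that $A>0$, that $T$ is large and that $Z^-$ satisfies \eqref{eq:uniform}. Then $\bar\Delta>0$ in the first step, $|F_U(2\pi i/A)|\geq c$, and
\begin{equation}\label{eq:progress}
a_X(s,t)\geq c(t-s)-C\ell\qquad\text{for all }s\in U,\ t\in[s,T].
\end{equation}
\end{lemma}

\begin{proof}
Since $\ell\geq\frac12\Lambda\log T$, \eqref{eq:uniform} gives $|\Delta_j-a_X(j\ell,(j+1)\ell)|\leq C\ell/\sqrt\Lambda$. By \eqref{eq:clock}, $a_X(0,T)\geq T/K^2-C$. Hence $\bar\Delta\geq c\ell$, and $\Delta_j\leq C\ell$ for all $j$. For $j\in\mathcal J$ and $j<m\leq n$, it follows that
\begin{equation}\label{eq:blocks}
a_X(j\ell,m\ell)\geq(m-j)\bigl(\bar\Delta/2-C\ell/\sqrt\Lambda\bigr)\geq c(m-j)\ell .
\end{equation}
With the first bound in \eqref{eq:clock}, this gives \eqref{eq:progress}.

We count the elements of $\mathcal J$ by Pliss's argument. Let $P_m=\sum_{j<m}(\Delta_j-\bar\Delta/2)$ and $P_j^*=\min_{j\leq m\leq n}P_m$. If $j\notin\mathcal J$, then $P_{j+1}^*=P_j^*$. If $j\in\mathcal J$, then $P_j^*=P_j$, so $P_{j+1}^*-P_j^*\leq P_{j+1}-P_j\leq C\ell$. Since $P_n^*-P_0^*\geq P_n=n\bar\Delta/2$, we obtain $|\mathcal J|\geq cn$.

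Finally, \eqref{eq:blocks} and \eqref{eq:clock} give $\gamma((j+1)\ell)-\gamma(j\ell)\geq c\ell$ for $j\in\mathcal J$. By \eqref{eq:residue},
\[
|F_U(2\pi i/A)|\geq|\mathcal J|(c\ell-C)/T\geq c .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:variance}
Let $U$ be deterministic and satisfy \eqref{eq:progress}. For large $T$ and $|\lambda-2r|=r$,
\[
\E|G_Z(\lambda)-G_X(\lambda)|^2\leq T^{-1+C/\Lambda}.
\]
\end{lemma}

\begin{proof}
Write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. For $s\leq t$, put
\[
V_{s,t}=1_U(s)\,|e^{-\lambda a_Z(s,t)}|,\qquad Q_t=e^{|Z_t|+|\dot Z_t|}.
\]
We have $\|Q_t\|_{12}\leq C$. Moreover $r\leq\re\lambda\leq|\lambda|\leq3r$ and $r\ell\leq\log T/\Lambda$. By \eqref{eq:progress} and \eqref{eq:mgf} with $\theta=-4\lambda$,
\begin{equation}\label{eq:decay}
\|V_{s,t}\|_4\leq\exp\bigl(Cr\ell-cr(t-s)+Cr^2(t-s)\bigr)\leq T^{C/\Lambda}e^{-cr(t-s)/2}.
\end{equation}
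This is why the amplitude of the noise does not affect the exponent: the signal contributes a term of order $r$, the noise contributes a term of order $r^2$, and $r\to0$.

\emph{Mean.} Since $1_U(s)|H_Z(\lambda;s,t)|\leq V_{s,t}Q_sQ_t$, the variable $G_Z(\lambda)$ is square integrable. For each realization, $\zeta\mapsto G_{X+\zeta\Xi}(\lambda)$ is entire. Its average over the unit circle is therefore $G_X(\lambda)$. Taking expectations and using \eqref{eq:circular} gives $\E G_Z(\lambda)=G_X(\lambda)$.

\emph{Variance.} Regard $\Phi=TG_Z(\lambda)$ as a function of $\eta\in C([0,T];\C^{2d})$, with the path and its velocity treated as separate arguments. This function is smooth. The factor $\kappa(z\cdot z')\,v\cdot v'$ is entire and bounded by $e^{|z|+|v|+|z'|+|v'|}$. By Cauchy's estimates, its gradient satisfies the same bound up to a constant. We differentiate this factor at time $s$ and at time $t$, and the area at the times between them. The derivative of $\Phi$ in a direction $h$ is then $\int_0^Tg(u)\cdot h(u)\diff u$, where
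\[
|g(u)|\leq CQ_u\Bigl(\int_u^TV_{u,t}Q_t\diff t+\int_0^uV_{s,u}Q_s\diff s+\int_0^u\!\!\int_u^TV_{s,t}Q_sQ_t\diff t\diff s\Bigr).
\]
By \eqref{eq:decay} and the inequalities of Minkowski and H\"older, $\|g(u)\|_2\leq Cr^{-2}T^{C/\Lambda}$.

The Gaussian Poincar\'e inequality \cite[Section 5.5]{Bog} bounds the variance of a smooth, square integrable function of $\eta$ by the expectation of $\langle\nabla,\Sigma\nabla\rangle$, where $\nabla$ is its $L^2$ gradient. Applying it to the real and imaginary parts of $\Phi$ and using \eqref{eq:Sigma}, we get
\[
\E|\Phi-\E\Phi|^2\leq C\int_0^T\|g(u)\|_2^2\diff u\leq C\Lambda^8\,T^{1+C/\Lambda}.
\]
Dividing by $T^2$ and absorbing $C\Lambda^8$ into $T^{C/\Lambda}$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Exchanging the first two channels changes the sign of $A$ and preserves the assumptions. It also preserves the output of the procedure whenever $\bar\Delta\neq0$. We may therefore suppose that $A>0$.

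Condition on a realization of $Z^-$ that satisfies \eqref{eq:uniform}. By Lemma~\ref{lem:selection}, no exchange takes place and $U$ satisfies \eqref{eq:progress}. The law of $Z^+$ is not affected by the conditioning. By \eqref{eq:type} and Cauchy's estimate on the circle of radius $k+1$ around $2r$, we have $|c_k(F_U)|\leq Ce^{Ck}/k!$. Hence $F_U\in\mathcal E$ for large $T$.

On the circle $|\lambda-2r|=r$, the right-hand side of \eqref{eq:remainder} is at most $Ce^{Cr\ell}/(rT)\leq T^{-1+C/\Lambda}$. Together with Lemma~\ref{lem:variance}, this gives
\[
\E\bigl[\|m_AG_{Z^+}-F_U\|^2\bigm|Z^-\bigr]\leq T^{-1+C/\Lambda}.
\]
Let $\Omega$ be the event that $\|m_AG_{Z^+}-F_U\|\leq\tau$ and that both $Z^\pm$ satisfy \eqref{eq:uniform}. By Markov's inequality and Lemma~\ref{lem:area},
\[
P(\Omega^c)\leq T^{C/\Lambda-2\eps}+2/T\leq T^{-\eps}.
\]
On $\Omega$, Lemma~\ref{lem:selection} allows us to apply Proposition~\ref{prop:pole} with $F=F_U$, which gives the bound on $\hat A$. By \eqref{eq:clock} and \eqref{eq:uniform}, $|\hat A\hat N-AN|\leq C\sqrt{T\log T}$. Since $N\leq KT$ and $\hat A\geq c$,
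\[
|\hat N-N|\leq CT^{1/2+4\eps}+C\sqrt{T\log T}\leq T^{1/2+5\eps}.\qedhere
\]
\end{proof}

\section{Inference of the phase and of an odometric sequence}\label{sec:odo}

Once $A$ has been estimated, the area measures the displacement over every subinterval. For integers $0\leq j\leq\hat N$, let $\hat t_j$ be the first time at which $\hat\gamma$ equals $j$.

\begin{theorem}\label{thm:odo}
Let $d\geq2$ and assume (F), (G) and (W). For $T\geq T_0(K,d)$, with probability at least $1-T^{-\eps}$, all $0\leq s\leq t\leq T$ satisfy
\begin{align*}
\bigl|\hat\gamma(t)-\hat\gamma(s)-(\gamma(t)-\gamma(s))\bigr|
&\leq C\Bigl(\log T+\sqrt{(t-s)\log T}+(t-s)\,T^{-1/2+4\eps}\Bigr)\\
&\leq T^{5\eps}\sqrt{1+t-s}.
\end{align*}
On the same event, $|\gamma(\hat t_k)-\gamma(\hat t_j)-(k-j)|\leq T^{5\eps}(1+\hat t_k-\hat t_j)^{1/2}$ for all $j<k$.
\end{theorem}

\begin{proof}
Suppose again that $A>0$, and work on $\Omega$. The difference to be bounded equals
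\[
\frac{\re a_{Z^+}(s,t)-A(\gamma(t)-\gamma(s))}{\hat A}+\frac{A-\hat A}{\hat A}\,(\gamma(t)-\gamma(s)).
\]
The first term is controlled by \eqref{eq:clock} and \eqref{eq:uniform}, and the second by (G) and the bound on $\hat A$. The second inequality follows from $(t-s)T^{-1/2}\leq\sqrt{t-s}$. For the last statement, take $s=\hat t_j$ and $t=\hat t_k$.
\end{proof}

\begin{remark}
The term $(t-s)T^{-1/2+4\eps}$ is the only cost of not knowing $f$. It is dominated by the other two terms when $t-s\leq T^{1-8\eps}$. On such intervals, the guarantee has the same order as the one that Lemma~\ref{lem:area} gives to an observer who knows $A$.
\end{remark}

\section{Lower bounds}\label{sec:lower}

Fix $0<v_-<v_+$, and let $\Gamma$ be the set of Lipschitz phases with $v_-\leq\dot\gamma\leq v_+$ almost everywhere. They satisfy (G) for a fixed $K$. Let $W$ satisfy (W) and have independent, identically distributed coordinates with covariance $\frac1{2\pi}\int e^{i\omega t}\mathsf s(\omega)\diff\omega$. The spectral density $\mathsf s$ is continuous by (W). In this section and in the appendix, constants may depend on $f$, $v_\pm$ and $\mathsf s$. An estimator may use all of these, the reference recordings and additional randomness.

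\begin{theorem}\label{thm:lower}
Let $f$ be one-periodic and of class $C^\infty$. In each of the following cases, for large $T$, every estimator $\tilde N$ satisfies $\sup_{\gamma\in\Gamma}P(|\tilde N-N|\geq e_T)\geq1/3$.
\begin{enumerate}
\item[(i)] The dimension $d$ is arbitrary, $\inf_\omega(1+\omega^2)^p\mathsf s(\omega)>0$ for some $p\in\N$, and $e_T=c\sqrt T$.
\item[(ii)] The dimension is $d=1$, $f''\neq0$ at every critical point of $f$, $\mathsf s$ is positive everywhere, and $e_T=T^{1-C/\log\log T}$.
\end{enumerate}
\end{theorem}

Case (i) includes differentiable Mat\'ern noises, so the exponent in Theorem~\ref{thm:count} is optimal. Case (ii) also includes the squared-exponential covariance of \cite{BCMR}. It shows that no delay embedding or other transform of one channel can replace a second channel. Both cases use a reduction to a Gaussian sequence model. Write $\|h\|_W^2=\frac1{2\pi}\int|\widehat h|^2/\mathsf s$, where $\widehat h$ is the Fourier transform of $h$.

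\begin{lemma}\label{lem:reduction}
Let $\phi_1,\dots,\phi_m:\R\to\R^d$ be continuous and integrable. Suppose that $\|\sum_j\theta_j\phi_j\|_W\leq|\theta|/\sigma$ for all $\theta\in\R^m$. Then the process $\sum_j\theta_j\phi_j+W$ can be simulated, without knowing $\theta$, from the vector $\theta+\sigma\xi$, where $\xi$ is standard Gaussian in $\R^m$.
\end{lemma}

\begin{proof}
Let $\mu$ be a finitely supported $\R^d$-valued measure. Fourier inversion and the Cauchy--Schwarz inequality give $(\int h\cdot\mathrm d\mu)^2\leq\|h\|_W^2\operatorname{Var}(\int W\cdot\mathrm d\mu)$. Taking $h=\sum_j\theta_j\phi_j$ and maximizing over $|\theta|=1$, we get
\[
\sigma^2\sum_j\Bigl(\int\phi_j\cdot\mathrm d\mu\Bigr)^2\leq\operatorname{Var}\Bigl(\int W\cdot\mathrm d\mu\Bigr).
\]
So $W$ has the law of $\sigma\sum_j\xi_j\phi_j+\tilde W$ for a Gaussian process $\tilde W$ independent of $\xi$. The process $\sum_j(\theta_j+\sigma\xi_j)\phi_j+\tilde W$ has the required law.
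\end{proof}

We consider phases that may make one extra turn in each block of length $L$. Let $v=(v_-+v_+)/2$. For a large fixed $L$ with $vL\in\N$, choose a smooth function $g$ that equals $0$ near $(-\infty,0]$ and $1$ near $[L,\infty)$, with $\|g'\|_\infty<(v_+-v_-)/4$. Fix $x_0\in\R$ and let $J=\lfloor T/L\rfloor$. For $b=(b_0,\dots,b_{J-1})\in\{0,1\}^J$, put
\[
\gamma_b(t)=x_0+vt+\sum_jb_j\,g(t-jL).
\]
Let $X^0(t)=f(x_0+vt)$, $X^1(t)=f(x_0+vt+g(t))$ and $\phi=X^1-X^0$. Then $\phi$ is smooth and supported in $(0,L)$, $\gamma_b\in\Gamma$, and
\begin{equation}\label{eq:slips}
f\circ\gamma_b=X^0+\sum_jb_j\,\phi(\cdot-jL),\qquad\gamma_b(T)-\gamma_b(0)=vT+\sum_jb_j .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
The norm $\|\cdot\|_W$ is bounded by a multiple of the Sobolev norm of order $p$, and the translates of $\phi$ have disjoint supports. Hence Lemma~\ref{lem:reduction} applies to them, with $\sigma$ independent of $T$. It suffices to consider estimators based on $Y_j=b_j+\sigma\xi_j$.

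Let the $b_j$ be independent fair coins. Given $Y$, they are independent Bernoulli variables. By the law of large numbers, the sum of their conditional variances exceeds a fixed multiple of $J$, with probability tending to one. On this event, for $c$ small and $T$ large, the Berry--Esseen theorem shows that $\sum_jb_j$ falls in any given interval of length $2c\sqrt T$ with conditional probability at most $1/2$. So the average of $P(|\tilde N-N|\geq c\sqrt T)$ over $b$ is at least $1/2-o(1)$.
\end{proof}

Part (ii) is proved in Appendix~\ref{app:scalar}. It uses a fact specific to one channel: a small smooth perturbation that preserves the extrema of a scalar signal is a reparameterization of that signal.

\section{Conclusion and perspectives}

For a generic loop observed on at least two channels, under (G) and (W) and with reference recordings of the noise, the number of periods can be estimated with error $T^{1/2+o(1)}$ at any fixed signal-to-noise ratio. Not knowing the waveform, and allowing stops and reversals, leave the optimal exponent unchanged. The method needs neither an integer number of periods nor a greatest common divisor.

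The result is asymptotic. The exponent $\eps$ decreases very slowly, the threshold $T_0$ given by the proof is very large, and we make no claim about numerical performance. We do not know whether the factor $T^{o(1)}$ is necessary. The lower bound of order $\sqrt T$ does not cover the squared-exponential covariance.

The proof uses continuous observation, Gaussian noise and access to its law. Sampled data, non-Gaussian noise and estimation without reference recordings remain open here. So do loops of zero area, such as the symmetric figure eight. For these, the integral of a polynomial one-form of higher degree could serve as a clock, but its fluctuations lack the exponential moments of Lemma~\ref{lem:area}.

\appendix
\section{Proof of Theorem~\ref{thm:lower}(ii)}\label{app:scalar}

\emph{Step 1: splitting the extra turn.} Choose $x_0$ with $f'(x_0)\neq0$. Let $\mathcal C_0,\mathcal C_1\subset(0,L)$ be the finite sets of critical points of $X^0$ and $X^1$ in $[0,L]$. After a small change of $g$ near $\mathcal C_0$, these sets are disjoint. With a smooth partition of unity, write $\phi=\phi_1+\phi_2$, where both terms are supported in $(0,L)$, $\phi_1$ vanishes near $\mathcal C_0$ and $\phi_2$ vanishes near $\mathcal C_1$.

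\medskip
\emph{Step 2: band-limited approximation.} Let $\mathcal P=(\mathcal C_0\cup\mathcal C_1)+L\Z$ and
\[
\|h\|_*=\sup_t\,(1+t^2)(|h|+|h'|+|h''|)(t).
\]
We claim that for every $\rho\in(0,1)$ there are real functions $\psi_1,\psi_2$ with compact spectrum such that $\|\psi_i-\phi_i\|_*\leq\rho$ and $\psi_i-\phi_i$ vanishes on $\mathcal P$ together with its derivative.

Let $\chi$ be a real, even Schwartz function with compact spectrum and $\chi(0)=1$. For $p\in\mathcal C_0\cup\mathcal C_1$, choose a real $L$-periodic trigonometric polynomial $q_p$ with $q_p(p)=1$, $q_p'(p)=0$, and double zeros at the other points of $\mathcal C_0\cup\mathcal C_1$. Set
\[
u_p(t)=\chi(t-p)\,q_p(t)\Bigl(\frac{\sin(\pi(t-p)/L)}{\pi(t-p)/L}\Bigr)^2,\qquad u_{p+jL}=u_p(\cdot-jL).
\]
These Schwartz functions have spectrum in a fixed compact set. On $\mathcal P$, we have $u_p=1_{\{p\}}$ and $u_p'=0$. By density, there is a real Schwartz function $\psi$ with compact spectrum such that $h=\psi-\phi_i$ has arbitrarily small norm $\|h\|_*$. Take
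\[
\psi_i(t)=\psi(t)-\sum_{p\in\mathcal P}\bigl(h(p)+h'(p)(t-p)\bigr)u_p(t).
\]
The series converges in $L^1$, so $\psi_i$ has compact spectrum. Its sum has norm at most $C\|h\|_*$, because $\sum_{p\in\mathcal P}(1+p^2)^{-1}(1+(t-p)^2)^{-1}\leq C/(1+t^2)$. This proves the claim.

\medskip
\emph{Step 3: two segments of admissible signals.} Let $\Theta_0=[-\rho,\rho]\times\{0\}$ and $\Theta_1=\{1\}\times[1-\rho,1+\rho]$. For $b\in\{0,1\}^J$ and $\theta_j\in\Theta_{b_j}$, put
\[
X_\theta=X^0+\sum_j(\theta_{j1}\psi_1+\theta_{j2}\psi_2)(\cdot-jL).
\]
We show that, for a small $\rho$ independent of $T$, $X_\theta=f\circ\gamma$ for some $\gamma\in\Gamma$ with $|\gamma-\gamma_b|\leq1$.

Let $X_b=f\circ\gamma_b$ and $h=X_\theta-X_b$, both defined on $\R$. By \eqref{eq:slips} and the first two steps, $\|h''\|_\infty\leq C\rho$, and $h=h'=0$ at every critical point of $X_b$. Let $p<p'$ be consecutive critical points. They are non-degenerate, and up to translation there are only finitely many possible restrictions of $X_b$ to $[p,p']$. Hence $|X_b'(t)|\geq c\min\{t-p,p'-t\}$ on this interval, and so $|h'|\leq C\rho|X_b'|$.

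It follows that $X_\theta$ is strictly monotone on $[p,p']$, with the same extreme values $y_-<y_+$ as $X_b$. The ratios $X_\theta'/X_b'$ and $(X_\theta-y_\pm)/(X_b-y_\pm)$ are $1+O(\rho)$ on $(p,p')$. Define $\gamma=f^{-1}\circ X_\theta$ there, using the branch of $f$ on $[\gamma_b(p),\gamma_b(p')]$. Then $\gamma=\gamma_b$ at $p$ and $p'$, and $|\gamma-\gamma_b|\leq1$. Since $f''\neq0$ at both ends of the branch,
\[
|f'(f^{-1}(y))|=w(y)\sqrt{(y-y_-)(y_+-y)}
\]
with $w$ continuous and positive on $[y_-,y_+]$. Therefore $\dot\gamma/\dot\gamma_b\to1$ uniformly as $\rho\to0$. We fix $\rho$ so small that $\gamma\in\Gamma$. For this phase,
\begin{equation}\label{eq:Ntheta}
\Bigl|N-vT-\sum_jb_j\Bigr|\leq2 .
\end{equation}

The function $1/\mathsf s$ is bounded on the spectra of $\psi_1$ and $\psi_2$, and $|\psi_i(t)|\leq C/(1+t^2)$. So their translates satisfy the hypothesis of Lemma~\ref{lem:reduction}, with $\sigma$ independent of $T$. It suffices to consider estimators based on the independent vectors $Y_j=\theta_j+\sigma\xi_j\in\R^2$.

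\medskip
\emph{Step 4: two priors with equal moments.} Let $k=\lceil5\log T/\Lambda\rceil$. The lines containing $\Theta_0$ and $\Theta_1$ meet at $(1,0)$. Lagrange extrapolation from $k+1$ equally spaced points of $\Theta_i$ gives a signed measure $\nu_i$ on $\Theta_i$ with $\int q\diff\nu_i=q(1,0)$ for every polynomial $q$ of degree at most $k$. Its total variation is at most
\[
\sum_{j=0}^k\frac{2^k}{(2\rho/k)^k\,j!\,(k-j)!}\leq(2e/\rho)^k .
\]
The measure $\nu_1-\nu_0$ has total mass zero. Write its Jordan decomposition as $M(\pi_+-\pi_-)$, with probability measures $\pi_\pm$ on $\Theta_0\cup\Theta_1$. Their moments agree up to degree $k$, and
\[
\pi_+(\Theta_1)-\pi_-(\Theta_1)=1/M,\qquad M\leq(2e/\rho)^k\leq T^{C/\Lambda}.
\]
Let $p_\pm$ be the density of $Y_j$ when $\theta_j$ has law $\pi_\pm$, and let $p_0$ be the density of $\sigma\xi_j$. Since $|\theta|^2\leq5$ on $\Theta_0\cup\Theta_1$,
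\[
\|p_+-p_-\|_{L^1}^2\leq\int\frac{(p_+-p_-)^2}{p_0}
=\iint e^{\theta\cdot\theta'/\sigma^2}\diff(\pi_+-\pi_-)^{\otimes2}
\leq4\sum_{m>k}\frac{(5/\sigma^2)^m}{m!}=T^{-5+o(1)}.
\]
As $J\leq CT$, the laws of $(Y_j)_{j<J}$ under the priors $\pi_+^{\otimes J}$ and $\pi_-^{\otimes J}$ are at total variation distance $o(1)$.

By \eqref{eq:Ntheta} and Chebyshev's inequality, under each prior $N$ lies within $J/(4M)$ of $vT+J\pi_\pm(\Theta_1)$, with probability tending to one. These two centers are $J/M$ apart. Suppose that an estimator had $P(|\tilde N-N|\geq J/(4M))<1/3$ for all $\gamma\in\Gamma$. Choosing the center nearest to $\tilde N$ would distinguish the two priors with total error at most $2/3+o(1)$, which is impossible. Since $J/(4M)\geq T^{1-C/\Lambda}$, the proof is complete. \qed

\end{document}
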